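\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\os}{\overline{\sigma}_N}
\newcommand{\dto}{\xrightarrow{D}}

\title[ML Estimation in the $p$-Spin Curie-Weiss Model: A Short Proof]{A Short Proof of the Limit Theorems for the Maximum Likelihood Estimates in the $p$-Spin Curie-Weiss Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mukherjee, Son and Bhattacharya determined the limiting distributions of the maximum likelihood (ML) estimates of the inverse temperature and the magnetic field in the $p$-spin Curie-Weiss model, for every $p\geq 3$ and every parameter value. We give a short, self-contained proof of their classification. The only asymptotic input is one Laplace lemma at fixed parameters, proved by dominated convergence. It yields a single formula for the tails of the estimates, which contains the Gaussian limits, the non-Gaussian limits at rate $N^{3/4}$, and all the mixtures on the critical curve, including those with mass at $-\infty$. The same lemma gives the limit where the estimate is inconsistent.
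\end{abstract}

\maketitle

\section{Introduction}

The Curie-Weiss model is a basic example in which one can see exactly how a phase transition affects a statistical estimate. In its $p$-spin version all $p$-tuples of spins interact. A configuration $\bs\in\{-1,1\}^N$ with average magnetization $\os:=\frac1N\sum_{i=1}^N\sigma_i$ has probability
\begin{equation}\label{eq:model}
\p_{\beta,h,p}(\bs)\ \propto\ \exp\big\{N(\beta\os^p+h\os)\big\},
\end{equation}
where $\beta$ is the inverse temperature and $h$ is the magnetic field. One observes a single configuration, knows one of the two parameters, and estimates the other by maximum likelihood.

The limit laws of the resulting estimates $\hat\beta_N$ and $\hat h_N$ were found by Comets and Gidas \cite{CG} for $p=2$, and by Mukherjee, Son and Bhattacharya \cite{MSB} for $p\geq3$. The proof in \cite{MSB} rests on limit theorems for $\os$ under parameters that move with $N$. These are established separately in three regimes, each time by following the maximizers of a moving free energy, proving concentration on shrinking windows, and expanding the partition function. Further lemmas decide which maximizer survives a perturbation. The shape of the free energy and the Laplace approximations are imported from \cite{cmp}.

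In this paper we prove the six main theorems of \cite{MSB}, with one sign corrected (Remark \ref{rem:sign}), without any of that machinery. There are three steps.

\begin{itemize}
\item A count of zeros gives all that is needed about the maximizers of the free energy (Lemma \ref{lem:H}).

\item One use of dominated convergence evaluates the limit of $\e\, g_N(\os)$ at a fixed parameter, for test functions that grow at most exponentially in the rescaled distance to the maximizers (Lemma \ref{lem:laplace}). It treats one or several maximizers, quadratic or quartic, in the same way.

\item The ML equation is written under the true parameter by means of the likelihood ratio. If this ratio is normalized to equal $1$ at the maximizer where it is largest, it is itself such a test function. This gives one tail formula for both estimates in all three regimes (Theorem \ref{thm:tail}).
\end{itemize}
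The case distinctions in the theorems then come from substituting into the tail formula. Beyond basic analysis and probability, we use only Stirling's formula and Descartes' rule of signs.

\subsection{Related Work}

Inverting the ML equation by monotonicity is also the first step in \cite{MSB}, and that paper identified the selection of an extreme maximizer as the cause of the atom at zero. The closest later work is by Can and R\"ollin \cite{CR}. For general smooth mean-field Hamiltonians, with a perturbation allowed, they prove concentration estimates and Wasserstein bounds for the magnetization, and they give a general limit theorem for the ML estimate \cite[Theorem 4.1]{CR}. Can and Dang \cite{CD} apply that theorem to the cubic model, after determining the phase diagram and checking nondegeneracy conditions at the maximizers. They also explain informally that a local change of parameter tilts each well and selects between wells \cite[Section 3.2]{CD}. Our proof makes this picture rigorous directly, with no quantitative theory of the magnetization, and it includes the points where the sufficient statistic has zero derivative at a maximizer. It gives no rates of convergence.

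The individual tools are classical. Laplace's method for Curie-Weiss fluctuations goes back to Ellis and Newman \cite{EN}. Computing under a local alternative through the likelihood ratio is the idea of Le Cam's third lemma \cite[Chapter 6]{vdV}, and Xu and Mukherjee \cite{XM} develop Le Cam's viewpoint for 2-spin models. The facts in Lemma \ref{lem:H} are due to \cite{cmp}, where they are also obtained by studying the second derivative of the free energy. What we contribute is the reduction of the whole classification to Lemma \ref{lem:laplace}. No result of these works is used in the proofs.

\subsection{Organization}
Section \ref{sec:results} states the limit theorems and Section \ref{sec:proofs} proves them. The two lemmas are proved in Appendices \ref{app:laplace} and \ref{app:H}.

\section{Main Results}\label{sec:results}

Throughout, $p\geq3$ is fixed, the true parameter $(\beta,h)$ lies in $\Theta:=[0,\infty)\times\R$, and $\bs\sim\p=\p_{\beta,h,p}$. To treat the two estimation problems together, let
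\[
(\theta,f(x))=(h,x)\qquad\text{or}\qquad(\theta,f(x))=(\beta,x^p),
\]
according to which parameter is unknown. For $s\in\R$, let $\p_s$ be the measure \eqref{eq:model} with $\theta$ replaced by $s$, and put $u_N(s):=\e_s f(\os)$. The log-likelihood has derivative $N(f(\os)-u_N(s))$. For $N\geq2$ we have $u_N'(s)=N\,\mathrm{Var}_s f(\os)>0$, and the limits $u_N(\pm\infty)$ are the largest and smallest possible values of $f(\os)$. So the ML estimate is
\begin{equation}\label{eq:mle}
\hat\theta_N=u_N^{-1}(f(\os))\in[-\infty,\infty].
\end{equation}
As in \cite{MSB}, $\hat\beta_N$ may be negative. Convergence in distribution is understood on $[-\infty,\infty]$, as $N\to\infty$.

\subsection{Preparations}

For $x\in[-1,1]$, let
\[
H(x)=H_{\beta,h,p}(x):=\beta x^p+hx-I(x),\qquad I(x):=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).
\]
Let $M$ be the set of global maximizers of $H$, and let $\tilde\beta_p:=\sup\{\beta\geq0:\max H_{\beta,0,p}=0\}$.

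\begin{definition}[\cite{MSB,cmp}]
If $M=\{m_*\}$, call $(\beta,h)$ {\it $p$-regular} when $H''(m_*)<0$ and {\it $p$-special} when $H''(m_*)=0$. If $|M|>1$, call it {\it $p$-critical}.
\end{definition}

\begin{lem}\label{lem:H}
We have $0<\tilde\beta_p<\infty$. For $(\beta,h)\in\Theta$, $M\subset(-1,1)$ and the following hold.
\begin{enumerate}
\item Either $H''<0$ on $M$, or $M=\{m_*\}$ with $m_*\neq0$ and $H''(m_*)=H^{(3)}(m_*)=0>H^{(4)}(m_*)$.
\item If $h\neq0$, then $|M|\leq2$ and $0\notin M$. If in addition $p$ is even, every point of $M$ has the sign of $h$.
\item If $h=0$, then $M\cap[0,1)$ is $\{0\}$, $\{0,m_*\}$ or $\{m_*\}$, with $m_*>0$, according as $\beta<\tilde\beta_p$, $\beta=\tilde\beta_p$ or $\beta>\tilde\beta_p$. Moreover, $M\subset[0,1)$ for odd $p$, and $M=-M$ for even $p$.
\end{enumerate}
\end{lem}

At a $p$-critical point, list the maximizers as $m_1<\dots<m_K$. By the lemma $K=2$, except that $K=3$ when $p$ is even and $(\beta,h)=(\tilde\beta_p,0)$. Put
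\begin{equation}\label{eq:pk}
p_k:=\frac{[(m_k^2-1)H''(m_k)]^{-1/2}}{\sum_{i=1}^K[(m_i^2-1)H''(m_i)]^{-1/2}}.
\end{equation}
At a $p$-special point, let $F_\lambda$ be the distribution function with density proportional to $\exp\{\frac1{24}H^{(4)}(m_*)y^4+\lambda y\}$.

Let $Z$ be standard normal, and let $N^\pm(0,v)$ be the law of $\pm\sqrt v\,|Z|$. Put $\gamma_p:=\p(Z^p\leq\e Z^p)$, which is $\frac12$ for odd $p$. Finally, when $f'(m)\neq0$, put $v_\theta(m):=-H''(m)/f'(m)^2$, that is,
\[
v_h(m)=-H''(m),\qquad v_\beta(m)=-\frac{H''(m)}{p^2m^{2p-2}}.
\]

\subsection{ML Estimate of $h$}

Here $\beta$ is known. The theorems in this subsection and the next are those of \cite[Section 2]{MSB}.

\begin{thm}[$\hat h_N$ at $p$-regular points]\label{thm:hreg}
If $(\beta,h)$ is $p$-regular, then
\[
N^{\frac12}(\hat h_N-h)\dto N(0,v_h(m_*)).
\]
\end{thm}

\begin{thm}[$\hat h_N$ at $p$-special points]\label{thm:hsp}
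If $(\beta,h)$ is $p$-special, then
\[
N^{\frac34}(\hat h_N-h)\dto G_1,\qquad\text{where }\ G_1(t):=F_0\Big(\int_{-\infty}^\infty y\,\mathrm dF_t(y)\Big).
\]
\end{thm}

\begin{thm}[$\hat h_N$ at $p$-critical points]\label{thm:hcr}
Let $(\beta,h)$ be $p$-critical. Then $N^{\frac12}(\hat h_N-h)$ converges in distribution to the following law.
\begin{enumerate}
\item If $p$ is odd, or $h\neq0$:
\[
\tfrac{p_1}2N^-(0,v_h(m_1))+\tfrac{1-p_1}2N^+(0,v_h(m_2))+\tfrac12\delta_0.
\]
\item If $p$ is even, $h=0$ and $\beta>\tilde\beta_p$: \ $\frac12N(0,v_h(m_*))+\frac12\delta_0$.
\item If $p$ is even and $(\beta,h)=(\tilde\beta_p,0)$: \ $p_1N(0,v_h(m_*))+(1-p_1)\delta_0$.
\end{enumerate}
\end{thm}

\subsection{ML Estimate of $\beta$}

Here $h$ is known.

\begin{thm}[$\hat\beta_N$ at $p$-regular points]\label{thm:breg}
Let $(\beta,h)$ be $p$-regular. If $m_*\neq0$, then
\begin{equation}\label{eq:breg}
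N^{\frac12}(\hat\beta_N-\beta)\dto N(0,v_\beta(m_*)).
\end{equation}
If $m_*=0$, that is, if $h=0$ and $\beta<\tilde\beta_p$, then
\begin{equation}\label{eq:incons}
\hat\beta_N\dto
\begin{cases}
\frac12\delta_{-\tilde\beta_p}+\frac12\delta_{\tilde\beta_p}&\text{for odd }p,\\
\gamma_p\delta_{-\infty}+(1-\gamma_p)\delta_{\tilde\beta_p}&\text{for even }p.
\end{cases}
\end{equation}
\end{thm}

\begin{thm}[$\hat\beta_N$ at $p$-special points]\label{thm:bsp}
If $(\beta,h)$ is $p$-special, then
\[
N^{\frac34}(\hat\beta_N-\beta)\dto G_2,\qquad\text{where }\ G_2(t):=G_1(p|m_*|^{p-1}t).
\]
\end{thm}

\begin{remark}\label{rem:sign}
The formula for $G_2$ in \cite{MSB} amounts to $G_1(pm_*^{p-1}t)$. It agrees with ours unless $p$ is even and $h<0$. In that case $m_*^{p-1}<0$ and the expression decreases in $t$, so the absolute value is needed.
\end{remark}

\begin{thm}[$\hat\beta_N$ at $p$-critical points]\label{thm:bcr}
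Let $(\beta,h)$ be $p$-critical. Then $N^{\frac12}(\hat\beta_N-\beta)$ converges in distribution to the following law.
\begin{enumerate}
\item If $p$ is odd and $h\neq0$, or $p$ is even and $h>0$:
\[
\tfrac{p_1}2N^-(0,v_\beta(m_1))+\tfrac{1-p_1}2N^+(0,v_\beta(m_2))+\tfrac12\delta_0.
\]
\item If $p$ is even and $h<0$:
\[
\tfrac{p_1}2N^+(0,v_\beta(m_1))+\tfrac{1-p_1}2N^-(0,v_\beta(m_2))+\tfrac12\delta_0.
\]
\item If $p$ is even, $h=0$ and $\beta>\tilde\beta_p$: \ $N(0,v_\beta(m_*))$.
\item If $p$ is odd and $(\beta,h)=(\tilde\beta_p,0)$:
\[
\tfrac{p_1}2\delta_{-\infty}+\tfrac{1-p_1}2N^+(0,v_\beta(m_2))+\tfrac12\delta_0.
\]
\item If $p$ is even and $(\beta,h)=(\tilde\beta_p,0)$:
\[
p_2\gamma_p\delta_{-\infty}+p_1N^+(0,v_\beta(m_*))+(1-p_1-p_2\gamma_p)\delta_0.
\]
\end{enumerate}
\end{thm}

By Lemma \ref{lem:H}(3), these five cases exhaust the $p$-critical points.

\section{Proofs of the Main Results}\label{sec:proofs}

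By Lemma \ref{lem:H}, at every point of $\Theta$ there are $r\in\{2,4\}$ and constants $c_m>0$ such that
\begin{equation}\label{eq:wells}
M\subset(-1,1)\text{ is finite, and }\ H(m+z)-H(m)\sim-c_mz^r\ \text{ as }z\to0,\text{ for each }m\in M.
\end{equation}
Here $c_m=-H^{(r)}(m)/r!$, and $r=4$ exactly at the $p$-special points. Put
\[
b=b_N:=N^{1/r},\qquad d(x):=\mathrm{dist}(x,M).
\]
For $m\in M$, let $Y_m$ have density proportional to $e^{-c_my^r}$. Let $(\pi_m)_{m\in M}$ be the probability vector proportional to $(1-m^2)^{-1/2}c_m^{-1/r}$. At a $p$-critical point, $\pi_{m_k}$ is the weight $p_k$ of \eqref{eq:pk}. The letter $C$ denotes constants, independent of $N$, $x$ and $y$, which may change from one occurrence to the next.

The following lemma is proved in Appendix \ref{app:laplace}.

\begin{lem}[Laplace lemma]\label{lem:laplace}
Let $(\beta,h)\in\R^2$ satisfy \eqref{eq:wells}. Suppose that $g_N:[-1,1]\to\R$ and $g:M\times\R\to\R$ satisfy:
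\begin{itemize}
\item[(i)] $|g_N(x)|\leq Ce^{Cb\,d(x)}$ for all $N$ and $x$;
\item[(ii)] for each $m\in M$ and almost every $y\in\R$, $g_N(m+y_N/b)\to g(m,y)$ whenever $y_N\to y$.
\end{itemize}
Then $\e_{\beta,h,p}\,g_N(\os)\to\sum_{m\in M}\pi_m\,\e\,g(m,Y_m)$.
\end{lem}

Let $M_-$ and $M_+$ be the subsets of $M$ on which $f|_M$ is smallest and largest, respectively. Put $q_\pm:=\sum_{m\in M_\pm}\pi_m$, and choose $m_\pm\in M_\pm$. Define
\[
D_N:=\frac Nb(\hat\theta_N-\theta),\qquad\mu_m(\lambda):=\frac{\e[Y_me^{\lambda Y_m}]}{\e[e^{\lambda Y_m}]}.
\]
The event $\{D_N/t>1\}$ is the right tail $\{D_N>t\}$ when $t>0$, and the left tail $\{D_N<t\}$ when $t<0$. So the next theorem determines the limit law of $D_N$ on $[-\infty,\infty]$.

\begin{thm}[Tail formula]\label{thm:tail}
Let $(\beta,h)\in\Theta$ and $t\neq0$. Write $(m,q)$ for $(m_+,q_+)$ if $t>0$, and for $(m_-,q_-)$ if $t<0$. Then
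\[
\p(D_N/t>1)\to
\begin{cases}
q\,\p\big(Y_m>\mu_m(|tf'(m)|)\big)&\text{if }f'(m)\neq0,\\
q\,\p\big(tZ^p>t\,\e Z^p\big)&\text{if }f'(m)=0.
\end{cases}
\]
\end{thm}

\begin{proof}
Let $S$ be $M_+$ if $t>0$ and $M_-$ if $t<0$, so that $S$ is the subset of $M$ on which $tf$ is largest. Either $S=\{m\}$, or $f$ is even and $S=\{m,-m\}$ with $m\neq0$. In the latter case $h=0$ by Lemma \ref{lem:H}(2), so $H$ is even too. As each $Y_n$ is symmetric, in both cases
\begin{equation}\label{eq:sym}
tf'(n)Y_n\overset{D}{=}\lambda Y_m\quad\text{for all }n\in S,\qquad\text{where }\lambda:=|tf'(m)|.
\end{equation}
If $\lambda=0$, then $f(x)=x^p$ and $S=\{0\}$, and $Y_0$ is standard normal because $H''(0)=-1$.

Put $j:=1$ if $\lambda>0$ and $j:=p$ if $\lambda=0$, and define
\[
V_N(x):=tb\,(f(x)-f(m)),\qquad U_N(x):=b^{j-1}V_N(x).
\]
By \eqref{eq:mle}, $D_N/t>1$ if and only if $tf(\os)>t\,u_N(\theta+tb/N)$. The density of $\p_{\theta+tb/N}$ with respect to $\p$ is proportional to $e^{V_N(\os)}$. Hence we have the exact identity
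\begin{equation}\label{eq:identity}
\{D_N/t>1\}=\{U_N(\os)>\tau_N\},\qquad\tau_N:=\frac{\e[U_N(\os)e^{V_N(\os)}]}{\e[e^{V_N(\os)}]}.
\end{equation}

We apply Lemma \ref{lem:laplace} to the numerator, the denominator and the event. Write $x\in[-1,1]$ as $n+y/b$, where $n$ is a nearest point of $M$, so that $|y|=b\,d(x)$. Since $f$ is a polynomial, we have the following bounds, and the following limits locally uniformly in $y$.
\begin{itemize}
\item If $n\in S$, then $f(n)=f(m)$. So $|V_N|\leq C|y|$ and $V_N\to tf'(n)y$. Also $U_N=V_N$ if $\lambda>0$, and $U_N=ty^p$ if $\lambda=0$.
\item If $n\notin S$, then $\delta:=t(f(m)-f(n))>0$. So $V_N\leq C|y|-\delta b$, while $|U_N|\leq Cb^j$. Hence $U_N\to-\infty$ and $(1+|U_N|)e^{V_N}\leq Cb^je^{-\delta b}e^{C|y|}\to0$.
\end{itemize}
Thus $e^{V_N}$ and $U_Ne^{V_N}$ satisfy (i) and (ii), with limit $0$ for $n\notin S$. The lemma and \eqref{eq:sym} give $\tau_N\to\tau$, where
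\[
\tau=\frac{q\,\e[\lambda Y_me^{\lambda Y_m}]}{q\,\e[e^{\lambda Y_m}]}=\lambda\mu_m(\lambda)\quad\text{if }\lambda>0,\qquad\quad\tau=t\,\e Z^p\quad\text{if }\lambda=0.
\]
Finally, take $g_N=\mathbf 1\{U_N>\tau_N\}$. For $n\notin S$ its limit is $0$. For $n\in S$ the limit of $U_N$ is a nonconstant polynomial in $y$, so (ii) holds except at the finitely many $y$ where that polynomial equals $\tau$. By the lemma and \eqref{eq:sym}, the probability of the event \eqref{eq:identity} tends to $q\,\p(\lambda Y_m>\tau)$ if $\lambda>0$, and to $q\,\p(tZ^p>\tau)$ if $\lambda=0$.
\end{proof}

Suppose that $r=2$. Then $D_N=N^{\frac12}(\hat\theta_N-\theta)$, $Y_m\sim N(0,-1/H''(m))$ and $\mu_m(\lambda)=-\lambda/H''(m)$. The first limit in Theorem \ref{thm:tail} is therefore $q\,\p(\sqrt{v_\theta(m)}\,Z>|t|)$. So if $f'(m_-)$ and $f'(m_+)$ are both nonzero,
\begin{equation}\label{eq:mix}
D_N\dto\tfrac{q_-}2N^-(0,v_\theta(m_-))+\tfrac{q_+}2N^+(0,v_\theta(m_+))+\big(1-\tfrac{q_-+q_+}2\big)\delta_0.
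\end{equation}
If instead $f'(m_-)=0\neq f'(m_+)$, then $\p(D_N<t)\to q_-\gamma_p$ for every $t<0$, and so
\begin{equation}\label{eq:mixinf}
D_N\dto q_-\gamma_p\,\delta_{-\infty}+\tfrac{q_+}2N^+(0,v_\theta(m_+))+\big(1-q_-\gamma_p-\tfrac{q_+}2\big)\delta_0.
\end{equation}

\subsection{Proofs of Theorems \ref{thm:hreg}, \ref{thm:hsp}, \ref{thm:breg} and \ref{thm:bsp}}

In these cases $m_\pm=m_*$ and $q_\pm=1$. At a $p$-regular point with $f'(m_*)\neq0$, the law in \eqref{eq:mix} is $N(0,v_\theta(m_*))$. This proves Theorem \ref{thm:hreg} and \eqref{eq:breg}.

At a $p$-special point, $N/b=N^{\frac34}$, and $f'(m_*)\neq0$ by Lemma \ref{lem:H}(1). The variable $Y_{m_*}$ has the continuous symmetric law $F_0$, and $\mu_{m_*}(\lambda)=\int y\,\mathrm dF_\lambda(y)$ is odd in $\lambda$. So the two tails in Theorem \ref{thm:tail} are those of the distribution function
\[
t\mapsto F_0\big(\mu_{m_*}(|f'(m_*)|\,t)\big)=G_1(|f'(m_*)|\,t).
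\]
It puts no mass at $\pm\infty$, since $Y_{m_*}$ has full support and hence $\mu_{m_*}(\lambda)\to\pm\infty$ as $\lambda\to\pm\infty$. This proves Theorems \ref{thm:hsp} and \ref{thm:bsp}.

It remains to prove \eqref{eq:incons}. Let $h=0$ and $\beta<\tilde\beta_p$, and put $W_N:=N^{\frac12}\os$. Since $H''(0)=-1$, Lemma \ref{lem:laplace} applied to bounded continuous functions of $N^{\frac12}x$ gives $W_N\dto Z$. By \eqref{eq:mle},
\begin{equation}\label{eq:fixed}
\p(\hat\beta_N\leq s)=\p\big(W_N^p\leq\e_sW_N^p\big),\qquad s\in\R.
\end{equation}
We evaluate $\e_sW_N^p$ by Lemma \ref{lem:laplace} at the fixed parameter $(s,0)$.
\begin{itemize}
\item Let $|s|<\tilde\beta_p$, or let $p$ be even and $s<\tilde\beta_p$. Then $0$ is the only maximizer of $H_{s,0,p}$, and $H_{s,0,p}''(0)=-1$. For $s\geq0$ this is Lemma \ref{lem:H}(3). For $s<0$, use $H_{s,0,p}(x)=H_{-s,0,p}(-x)$ if $p$ is odd, and $H_{s,0,p}\leq-I$ if $p$ is even. Taking $g_N(x)=(N^{\frac12}x)^p$ gives $\e_sW_N^p\to\e Z^p$, so \eqref{eq:fixed} tends to $\gamma_p$.
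\item Let $s>\tilde\beta_p$. By Lemma \ref{lem:H}(3), $x^p>0$ at every maximizer of $H_{s,0,p}$. Taking $g_N(x)=x^p$ shows that $\e_s\os^p$ has a positive limit. So $\e_sW_N^p\to\infty$, and \eqref{eq:fixed} tends to $1$.
\item Let $p$ be odd and $s<-\tilde\beta_p$. Flipping all spins gives $\e_sW_N^p=-\e_{-s}W_N^p\to-\infty$, so \eqref{eq:fixed} tends to $0$.
\end{itemize}
These limits are the assertion \eqref{eq:incons}. \qed

\subsection{Proof of Theorem \ref{thm:hcr}}

For $f(x)=x$ we have $(m_-,q_-)=(m_1,p_1)$ and $(m_+,q_+)=(m_K,p_K)$, and \eqref{eq:mix} applies. In case (1), $K=2$ and $p_2=1-p_1$. In cases (2) and (3), $H$ is even, so $p_K=p_1$ and the two half-normal terms add up to $p_1N(0,v_h(m_*))$. In case (2), moreover, $p_1=\frac12$. \qed

\subsection{Proof of Theorem \ref{thm:bcr}}

For $f(x)=x^p$, Lemma \ref{lem:H}(2) and (3) give the following values.
\[
\begin{array}{c|c|cc|cc}
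\text{case}&M&M_-&q_-&M_+&q_+\\ \hline
(1)&\{m_1,m_2\}\not\ni0&\{m_1\}&p_1&\{m_2\}&1-p_1\\
(2)&\{m_1,m_2\}\not\ni0&\{m_2\}&1-p_1&\{m_1\}&p_1\\
(3)&\{\pm m_*\}&\{\pm m_*\}&1&\{\pm m_*\}&1\\
(4)&\{0,m_2\}&\{0\}&p_1&\{m_2\}&1-p_1\\
(5)&\{0,\pm m_*\}&\{0\}&p_2&\{\pm m_*\}&2p_1
\end{array}
\]
Substitute the first three rows into \eqref{eq:mix} and the last two into \eqref{eq:mixinf}, using $\gamma_p=\frac12$ in case (4). \qed

\appendix

\section{Proof of Lemma \ref{lem:laplace}}\label{app:laplace}

The magnetization takes the values $x=2k/N-1$, $0\leq k\leq N$. With $H_*:=\max H$ and $0^0:=1$,
\[
\p(\os=x)\ \propto\ \rho_N(x)\,e^{N(H(x)-H_*)},\qquad\rho_N(x):=\sqrt{\frac{\pi N}2}\binom Nk\Big(\frac kN\Big)^k\Big(1-\frac kN\Big)^{N-k}.
\]
By Stirling's formula, $\rho_N(x)-(1-x^2)^{-1/2}\to0$ uniformly on compact subsets of $(-1,1)$. For some $c>0$, and all $N$ and $x$,
\begin{equation}\label{eq:bounds}
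\rho_N(x)\leq Ce^{b\,d(x)},\qquad N(H(x)-H_*)\leq-c\,(b\,d(x))^r.
\end{equation}
For the first bound, fix a small $\varepsilon>0$. On $\{d\leq\varepsilon\}$ the function $\rho_N$ is uniformly bounded. Elsewhere $\rho_N\leq\sqrt{\pi N/2}\leq Ce^{\varepsilon b}$, because a binomial probability is at most $1$ and $N=b^r$. The second bound holds because, by \eqref{eq:wells}, $(H_*-H)/d^r$ extends to a positive continuous function on $[-1,1]$.

Assign each value $x$ to a nearest point of $M$, and let $A_m$ be the set of values assigned to $m$. Then
\[
\frac{2b}N\sum_{x\in A_m}g_N(x)\rho_N(x)e^{N(H(x)-H_*)}=\int_\R\phi_N(y)\,\mathrm dy,
\]
where the step function $\phi_N$ equals the summand at $x$ on the interval $[\,b(x-m),\,b(x-m)+2b/N)$, and vanishes outside these intervals. If $y$ lies in such an interval, with left endpoint $y_N$, then $|y_N-y|\leq2b/N\leq2$ and $b\,d(x)=|y_N|$. So (i) and \eqref{eq:bounds} give
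\[
|\phi_N(y)|\leq Ce^{C|y_N|-cy_N^r}\leq Ce^{-|y|}.
\]
Each fixed $y$ lies in such an interval for all large $N$, and $y_N\to y$. By (ii), \eqref{eq:wells} and dominated convergence,
\[
\int_\R\phi_N(y)\,\mathrm dy\ \to\ \frac1{\sqrt{1-m^2}}\int_\R g(m,y)e^{-c_my^r}\,\mathrm dy=\kappa\,\pi_m\,\e\,g(m,Y_m),
\]
where $\kappa>0$ depends on neither $m$ nor $g$. Sum over $m\in M$, and divide by the same sum for $g_N\equiv1$. \qed

\section{Properties of the Function $H$}\label{app:H}

\begin{proof}[Proof of Lemma \ref{lem:H}]
The function $H$ is analytic on $(-1,1)$, and $H'(x)=\beta px^{p-1}+h-\tanh^{-1}x$ tends to $\mp\infty$ as $x\to\pm1$. So $M\subset(-1,1)$, and every maximizer is a zero of $H'$ of odd multiplicity. Also $H'(0)=h$ and $H''(0)=-1$.

If $p$ is odd, let $J:=(-1,1)$. If $p$ is even, let $J:=[0,1)$, and assume $h\geq0$, as we may after replacing $x$ by $-x$. In the even case $H(x)-H(-x)=2hx$, so $M\subset J$ if $h>0$, and $H$ is even if $h=0$.

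The polynomial
\[
(1-x^2)H''(x)=\beta p(p-1)(x^{p-2}-x^p)-1
\]
is negative on $J\cap(-1,0]$. Its coefficients change sign at most twice, so by Descartes' rule it has at most two positive zeros, counted with multiplicity. By Rolle's theorem, {\it $H'$ has at most three zeros in $J$, counted with multiplicity}. Between two maximizers there is a further zero of $H'$, at a local minimum. Hence $M\cap J$ consists of one or two simple zeros of $H'$, or of a single triple zero. At a triple zero $H''=H^{(3)}=0$, and $H^{(4)}<0$ by maximality. This proves (2), and also (1) when $h\neq0$.

Now let $h=0$. Then $H'$ has a simple zero at $0$, and hence at most two positive zeros. So there is at most one positive maximizer, and it is a simple zero. For odd $p$ there is no negative maximizer, because $H<0=H(0)$ on $[-1,0)$. For even $p$, $H$ is even. This proves (1). Finally,
\[
H(x)=x^p\Big(\beta-\frac{I(x)}{x^p}\Big),\qquad0<x\leq1.
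\]
The function $I(x)/x^p$ is positive and continuous on $(0,1]$, and it tends to $\infty$ at $0$, since $I(x)\sim x^2/2$ and $p\geq3$. So it attains a positive minimum. According as $\beta$ is below, equal to, or above this minimum, the restriction of $H$ to $(0,1]$ is negative, has maximum $0$, or takes a positive value. The minimum is therefore $\tilde\beta_p$, and (3) follows.
\end{proof}

\end{document}
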